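# Tight Bounds for Sketching Frequency Moments in Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Price and Woodruff derived from the Shannon-Hartley theorem that approximating the $p$-th frequency moment, $p>2$, takes $\Omega(n^{1-2/p})$ linear measurements fixed in advance. We strengthen this bound, extend it to measurements chosen in $R$ adaptive rounds, and match it with an algorithm. For every $R\ge2$, a $(1\pm\epsilon)$-approximation takes $\Theta(\min\{n,\ n^{1-2/p}\epsilon^{-4/p}\log^{(R)}(\epsilon^2n)\})$ measurements, where $\log^{(R)}$ is the $R$-fold iterated logarithm. We also determine the optimal dependence on the failure probability. All constants depend only on $p$.**

## I. Introduction

When a vector $x\in\mathbb R^n$ is a sparse signal plus white Gaussian noise, each linear measurement of $x$ is one use of a Gaussian channel. Price and Woodruff [15, Theorem 1] bounded the capacity of this channel to show that estimating $F_p(x)=\sum_i|x_i|^p$ requires $\Omega(n^{1-2/p})$ measurements. We study the same problem with feedback, where earlier answers can steer later measurements toward the signal.

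### A. Adaptive Sketches of Frequency Moments

An *$R$-round scheme* observes $A_1x,\dots,A_Rx$, where $A_r$ may depend on random coins and on the answers from earlier rounds. This is the model of adaptive sparse recovery [9]. Let $m_R(n,\epsilon,\delta)$ be the least worst-case total number of rows with which such a scheme can output $(1\pm\epsilon)F_p(x)$ with probability $1-\delta$, for every $x$.

Fix $p>2$, and let $0<\epsilon\le1/2$ and $0<\delta\le1/3$. Write
$$\theta=1-\tfrac2p,\quad D=\ln\tfrac1\delta,\quad K=\frac D{\epsilon^2},\quad N=\frac nK,\quad M=n^\theta K^{2/p}=KN^\theta=nN^{-2/p}.$$
Set $\log^{(0)}u=u$ and $\log^{(r)}u=\max\{1,\ln\log^{(r-1)}u\}$. We prove that for all $R\ge2$,
$$m_R(n,\epsilon,\delta)=\Theta(\min\{n,\Gamma_R\}),\qquad \Gamma_R=n^\theta K^{2/p}\log^{(R)}\frac nK+n^\theta\epsilon^{-2/p}D.$$
Here and below, implied constants depend only on $p$.

For constant $\epsilon$ and $\delta$, one round is known to need $\Theta(n^\theta\log n)$ measurements [2]. Our result gives $\Theta(n^\theta\log\log n)$ for two rounds and $\Theta(n^\theta\log\log\log n)$ for three. The bound of [15] holds for any number of rounds, and it is attained exactly when $R\ge\log^*n-O(1)$.

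We count measurements only. Our matrices are dense, and we make no claim about running time or bits of space.

### B. Techniques

The lower bound hides about $K$ spikes in Gaussian noise. We show that the signal-to-noise ratio a scheme can direct at a typical spike grows by at most one exponential per round. While this ratio is small compared with $\log N$, we can insert about $\epsilon K$ further spikes, with the answers held fixed, at a small cost in relative entropy.

The algorithm spends $O(\lambda M)$ measurements in a round to discard all but an $e^{-\Omega(\lambda)}+N^{-\Omega(1)}$ fraction of the coordinates. Some important coordinates are lost, so we reweight the survivors to keep the estimate unbiased.

**Related work.** For $R=1$, the bound of [15] was raised to $\Omega(n^\theta\log n)$ in [2] and to $\Omega(n^\theta\epsilon^{-2})$ in [11]. Ganguly and Woodruff [6] gave the upper bound $O(n^\theta(K+K^{2/p}\log n))$. In a wide parameter range they proved the lower bound $\Omega(n^\theta(K+\epsilon^{-2/p}D^{2/p}\log n))$, whose second term also uses many spikes.

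The closest adaptive results concern multi-pass streams with constant $\delta$. Woodruff and Zhou [18] achieve $\tilde O(n^\theta\epsilon^{-4/p})$ bits in two passes, and Woodruff and Zhang [17] show that $O(1)$ passes need $n^\theta\epsilon^{-4/p}/\log^{O(1)}n$ bits. These results identify the polynomial factors but leave polylogarithmic gaps. We know of no earlier tight measurement bound for a fixed $R\ge2$.

Several ingredients are borrowed. Discarding coordinates in stages is the idea of distilled sensing [8], and iterated-logarithm round tradeoffs are known for bandits [1]. Nested subsampling comes from [10], and our estimators have the recursive form of Braverman and Ostrovsky [5]. A related telescoping correction of bias appears in [16]. Our screening statistic is from one-bit compressed sensing [14]. The spike insertion argument adapts identities for Gibbs point processes [7], [12].

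## II. Lower Bound for Adaptive Sketches

Our goal here is the following strengthening of [15, Theorem 1].

*Theorem 1:* For every $R\ge1$, $m_R(n,\epsilon,\delta)=\Omega(\min\{n,\Gamma_R\})$.

We may assume $\delta\le\delta_0$ for a small constant $\delta_0$. Indeed, the median of $O(1)$ parallel copies achieves this, and $\Gamma_R$ changes by a constant factor. We may also assume $N\ge N_0$ for a large constant $N_0$. Otherwise either $n=O(1)$ and the claim is trivial, or we can increase $\epsilon\le1/2$ and $\delta\le\delta_0$ until $N=N_0$, where the theorem gives $\Omega(n)$.

We use the following consequence of data processing, valid for any event $\mathcal E$:
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\ln\frac1{P(\mathcal E)}-\ln2.\tag{1}$$

Alice draws $z\in\{0,1\}^n$ and, independently, $w\sim N(0,I_n)$. She holds $x=\mu z+w$, and Bob queries her using an $R$-round scheme with $m\le n$ measurements. Fix Bob's coins. After Gram-Schmidt and padding of the last round, his queries form a matrix $A$ with exactly $m$ orthonormal rows. Each row is determined by the earlier entries of $y=Ax$. Given $z$, the entries of $Aw$ are therefore independent standard normals, and $y$ has density
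$$(2\pi)^{-m/2}\exp(-\|y-\mu Az\|_2^2/2),\qquad A=A(y).\tag{2}$$

Let $\Pi_r$ be the projection onto the rows from the first $r$ rounds, and define
$$s_{i,r}=\mu^2(\Pi_r)_{ii},\qquad L_{i,r}=\exp\big(\mu(\Pi_rw)_i-s_{i,r}/2\big).$$
We omit $r$ when $r=R$. The average of the $s_i$ is $\lambda=\mu^2m/n$.

Given $z$ and the first $r-1$ rounds, $s_{i,r}$ is determined, and $\mu((\Pi_r-\Pi_{r-1})w)_i$ is a centered normal of variance $s_{i,r}-s_{i,r-1}$. Hence, given $z$,
$$L_{i,r}\ \text{ and }\ L_{i,r}^2e^{-s_{i,r}}\ \text{ are martingales in $r$ with mean }1.\tag{3}$$

One spike gives the second term of $\Gamma_R$, by an averaging argument familiar from adaptive sensing [3].

*Lemma 2:* $m=\Omega(\min\{n,\ n^\theta\epsilon^{-2/p}D\})$.

*Proof:* Let $\mu^p=C\epsilon n$ for a large constant $C$. Let $P_0$ and $P_i$ be the laws of Bob's coins and answers when $z=0$ and $z=e_i$. By (2), $\mathrm{KL}(P_0\|P_i)=\mathbf E_0[s_i]/2$, which is at most $\lambda/2$ for some $i$.

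Write $G_p=\mathbf E|w_1|^p$, and let $\mathcal E$ be the event that Bob's output is at most $(1+\epsilon)^2nG_p$. Since $\epsilon^2n\ge N_0D$, Chebyshev's inequality gives $P_0(\mathcal E)\ge1/2$.

Under $P_i$, we have $|x_i|\ge\mu/2$ except with probability $e^{-\mu^2/8}$. By the lower-tail Bernstein inequality for nonnegative variables, $\sum_{j\ne i}|x_j|^p\ge(1-\epsilon)nG_p$ except with probability $e^{-\Omega(\epsilon^2n)}\le\delta$. For large $C$ these two inequalities put every correct output outside $\mathcal E$, so $P_i(\mathcal E)\le2\delta+e^{-\mu^2/8}$.

Now (1) gives $\lambda=\Omega(\min\{D,\mu^2\})$, and $m=\lambda n/\mu^2$. ■

For the first term, Alice draws the $z_i$ independently with $\Pr[z_i=1]=q$, where $q$ is below a small constant. Put
$$k=qn,\qquad\mu=q^{-1/p},\qquad\tau=\tfrac\theta2\ln\tfrac1q\ge1.$$
The number of rounds enters only through the next lemma.

*Lemma 3:* $\displaystyle\frac1n\sum_i\mathbf E[L_i\mathbf 1\{s_i>\tau\}]=O\Big(\sqrt{\lambda/\log^{(R)}(1/q)}\Big)$.

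*Proof:* First suppose $\log^{(R)}(1/q)>1$. For $1\le r\le R$ let $\ell_r=\log^{(R+1-r)}(1/q)$, so that $\ell_r=e^{\ell_{r-1}}$ for $r\ge2$. Put $\tau_0=0$ and $\tau_r=\theta\ell_r/2$, so that $\tau_R=\tau$.

If $s_i>\tau$, then one of the events $\mathcal E_r=\{s_{i,r-1}\le\tau_{r-1},\ s_{i,r}>\tau_r\}$ occurs. Since $\mathcal E_r$ is determined before round $r$, (3) and Cauchy-Schwarz give
$$\mathbf E[L_i\mathbf 1_{\mathcal E_r}]=\mathbf E[L_{i,r-1}\mathbf 1_{\mathcal E_r}]\le\big(e^{\tau_{r-1}}\Pr[s_i>\tau_r]\big)^{1/2}.$$
By concavity and Markov's inequality, the average over $i$ is at most $(\lambda e^{\tau_{r-1}}/\tau_r)^{1/2}$. For $r=1$ this is $O(\sqrt{\lambda/\ell_1})$. For $r\ge2$ we have $e^{\tau_{r-1}}\le\sqrt{\ell_r}$, so it is $O(\sqrt\lambda\,e^{-\ell_{r-1}/4})$. Since $\ell_r\ge\ell_{r-1}+1$, the sum over $r$ is $O(\sqrt{\lambda/\ell_1})$.

If $\log^{(R)}(1/q)=1$, use instead the disjoint events $\mathcal E_r=\{s_{i,r-1}\le1<s_{i,r}\}$. By (3),
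$$\sum_r\mathbf E[L_{i,r-1}^2\mathbf 1_{\mathcal E_r}]\le e\sum_r\mathbf E[L_i^2e^{-s_i}\mathbf 1_{\mathcal E_r}]\le e.$$
Thus $\mathbf E[L_i\mathbf 1\{s_i>1\}]=\sum_r\mathbf E[L_{i,r-1}\mathbf 1_{\mathcal E_r}]\le(e\Pr[s_i>1])^{1/2}$, whose average is at most $\sqrt{e\lambda}$. ■

Let $P(y,z)$ be the joint density of $(y,z)$, and write $|z|=\sum_iz_i$.

*Lemma 4:* Suppose $\lambda\le c\log^{(R)}(1/q)$ for a small enough constant $c$. Let $\beta$ satisfy $\beta k\ge1$ and $(1+\beta)q^{\theta/2}\le1/32$. Then from $(y,z)\sim P$ one can generate $z'\in\{0,1\}^n$ such that
$$\mathrm{KL}(\mathrm{law}(y,z')\,\|\,P)\le2\beta^2k,\qquad\Pr\big[|z'|\ge|z|+\beta k/8\big]\ge1/192.$$

*Proof:* The set $\mathcal G=\{i:s_i\le\tau\}$ is a function of $y$. Define
$$\rho_i=\frac q{1-q}(1-z_i)L_i\mathbf 1\{i\in\mathcal G\}.$$
This is a function of $(y,z)$, because $\Pi w=A^T(y-\mu Az)$. For $I\subseteq\mathcal G$ disjoint from the support of $z$, expanding the square in (2) gives
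$$P(y,z+\mathbf 1_I)=P(y,z)\prod_{i\in I}\rho_i\cdot\exp\Big(-\mu^2\sum_{i<j,\ i,j\in I}\Pi_{ij}\Big).\tag{4}$$
Integrating (4) with $|I|=1$ and $|I|=2$ shows that
$$\mathbf E\sum_i\rho_i=\mathbf E|z_{\mathcal G}|,\qquad\mathbf E[\rho_i\rho_je^{-\mu^2\Pi_{ij}}]\le q^2\quad(i\ne j).\tag{5}$$
Without the indicator, each $\rho_i$ would have mean $q$. By Lemma 3, the indicator lowers the sum of these means by at most $k/2$. Also $\mathbf E\rho_i^2\le4q^2e^\tau$ by (3). Therefore
$$\frac k2\le\mathbf E\sum_i\rho_i\le k,\qquad(1+\mu^2)\mathbf E\|\rho\|_2^2\le8kq^{\theta/2}\le\frac k{4(1+\beta)}.\tag{6}$$

Given $(y,z)$, put each $i$ into $I$ independently with probability $\pi_i=\beta\rho_i/(1+\beta\rho_i)$, and set $z'=z+\mathbf 1_I$. Let $Q$ be the law of $(y,z,I)$.

We compare $Q$ with the law $\tilde P$ of a reverse experiment. Draw $(y,z')\sim P$, put each element of $\mathcal G\cap\mathrm{supp}(z')$ into $I$ independently with probability $\beta/(1+\beta)$, and set $z=z'-\mathbf 1_I$. The two densities are
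$$Q=P(y,z)\frac{\prod_{i\in I}\beta\rho_i}{\prod_i(1+\beta\rho_i)},\qquad\tilde P=P(y,z+\mathbf 1_I)\frac{\beta^{|I|}}{(1+\beta)^{|z_{\mathcal G}|+|I|}}.$$
By (4),
$$\ln\frac Q{\tilde P}=\mu^2\sum_{i<j,\ i,j\in I}\Pi_{ij}+(|z_{\mathcal G}|+|I|)\ln(1+\beta)-\sum_i\ln(1+\beta\rho_i).$$
Since $\Pi$ is a projection, the first term has conditional mean at most $\mu^2\pi^T\Pi\pi/2\le\mu^2\beta^2\|\rho\|_2^2/2$ under $Q$. For the other terms use $u-u^2/2\le\ln(1+u)\le u$. The contributions $\beta|z_{\mathcal G}|$ and $-\beta\sum_i\rho_i$ cancel in expectation by (5), and $\mathbf E|I|\le\beta k$. So
$$\mathrm{KL}(Q\|\tilde P)\le\beta^2k+\tfrac12\beta^2(1+\mu^2)\mathbf E\|\rho\|_2^2\le2\beta^2k.$$
Data processing gives the first claim.

For the second claim, (6) gives $\mathbf E|I|\ge\beta\mathbf E\sum_i\rho_i-\beta^2\mathbf E\|\rho\|_2^2\ge\beta k/4$. Applying $1\le e^{-u}+u$ with $u=\mu^2\Pi_{ij}$, and then (5), gives
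$$\mathbf E\Big(\sum_i\rho_i\Big)^2\le k^2+(1+\mu^2)\mathbf E\|\rho\|_2^2.$$
Hence $\mathbf E|I|^2\le\beta^2\mathbf E(\sum_i\rho_i)^2+\beta k\le3\beta^2k^2$. The Paley-Zygmund inequality finishes the proof. ■

It remains to tie $F_p(x)$ to the number of spikes. Let $f(j)=\mathbf E[F_p(x)\mid|z|=j]$. This function is affine, with $f(0)=\Theta(n)$ and slope $\Theta(\mu^p)=\Theta(n/k)$.

*Lemma 5:* For each fixed $z$, with probability $1-\delta$,
$$|F_p(x)-f(|z|)|=O\Big(\sqrt{D\mu^{p-2}f(|z|)}+D^{p/2}\Big).$$

*Proof:* Pisier's inequality [13] states that for locally Lipschitz $\Psi$ and $r\ge2$, the $L^r$ norm of $\Psi(w)-\mathbf E\Psi(w)$ is at most $O(\sqrt r)$ times that of $\|\nabla\Psi(w)\|_2$.

Applied to the 1-Lipschitz function $\|x\|_{2p-2}$, it bounds the $L^{D(p-1)}$ norm of that function by $(\mathbf EF_{2p-2}(x))^{1/(2p-2)}+O(\sqrt D)$. Here $\mathbf EF_{2p-2}(x)=O(n+|z|\mu^{2p-2})=O(\mu^{p-2}f(|z|))$.

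Now apply it with $r=D$ to $F_p(x)$, whose gradient has length $p\|x\|_{2p-2}^{p-1}$. This gives the stated bound for the $L^D$ norm of the deviation. By Markov's inequality, the deviation exceeds $e$ times that norm with probability at most $e^{-D}$. ■

*Proof of Theorem 1:* By Lemma 2, it suffices to show $m=\Omega(\min\{n,M\log^{(R)}N\})$. If $D^{p/2}$ exceeds a small constant times $\epsilon n$, then Lemma 2 already gives $\Omega(n)$, so assume it does not.

Set $\beta=C_1\epsilon$ and $k=c_1K$, so that $q=c_1/N$. We choose $C_1$ large, then $c_1$ small, then $\delta_0$ small, then $N_0$ large. This ensures the conditions on $\beta$ in Lemma 4.

Since $D\mu^{p-2}/n=\epsilon^2/(c_1\mu^2)$ and $\mu$ is large, the deviation in Lemma 5 is at most $\epsilon f(|z|)/2$. Call $(y,z)$ *bad* if Bob's output on $y$, divided by $f(|z|)$, lies outside $[e^{-3\epsilon},e^{3\epsilon}]$. By averaging, we can fix his coins so that $P(\text{bad})\le2\delta$.

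Suppose $\lambda\le c\log^{(R)}(1/q)$, and take $z'$ from Lemma 4. With probability at least $1/192-1/1000-2\delta\ge1/400$, the pair $(y,z)$ is not bad, $|z|\le1000k$, and $|z'|\ge|z|+\beta k/8$. In that case
$$f(|z'|)/f(|z|)\ge1+\Omega(\beta)>e^{6\epsilon}$$
by the choice of $C_1$, so $(y,z')$ is bad. By (1),
$$2C_1^2c_1D=2\beta^2k\ge\frac{D-\ln2}{400}-\ln2\ge\frac D{800},$$
which is false for small $c_1$. Hence $\lambda>c\log^{(R)}N$, and $m=\lambda nq^{2/p}=\Omega(M\log^{(R)}N)$. ■

## III. Upper Bound for Adaptive Sketches

We build three one-round tools: a test for large coordinates, an unbiased way to shrink the support, and an estimator for the final round. We then combine them by induction on $R$.

Assume $N\ge N_0$ for a large constant $N_0$, and let $a\ge1$ be a constant chosen later. Implied constants in this section do not depend on $a$. Write $F=F_p(x)$ and
$$T^2=a\log^{(R)}N+\epsilon^{2/p}D^\theta,\qquad T_*=T\sqrt{8\ln N},\qquad\Lambda=(T_*/T)^p,$$
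$$\varphi=e^{-T^2/8}+N^{-2/p},\qquad n_1=\frac nD=\frac N{\epsilon^2},\qquad M_1=\frac MD=\frac{N^\theta}{\epsilon^2}.$$
Note that $T^2M\le a\Gamma_R$ and $D\le K\le M\le\varphi n$. For $v\in\mathbb R^s$, Hölder's inequality gives
$$F_2(v)\le s^\theta F_p(v)^{2/p}.\tag{7}$$

### 1) Screening coordinates

To *screen* $v$ with $b$ measurements, draw a matrix $B$ with $b$ rows of independent standard normals, and compute $t=b^{-1/2}B^T\mathrm{sgn}(Bv)$.

*Lemma 6:* Let $\sigma^2=F_2(v)/b$. One can couple $t$ with a standard normal vector $g$ so that, except with probability $2e^{-b/100}$, for all $i$ and all $T'>0$,
$$|v_i|\le2\sigma(|t_i|+|g_i|),\qquad\#\{i:|t_i|\ge T'\}\le\frac{4b}{T'^2}+\#\{i:|g_i|\ge T'/2\}.$$

*Proof:* If $v=0$, then $t=0$ and the claim holds. Otherwise let $u=v/\|v\|_2$. The vector $\gamma=Bu$ is independent of $B(I-uu^T)$. So $t$ equals $b^{-1/2}\|\gamma\|_1u$ plus an independent standard normal vector in $u^\perp$. Adding and subtracting $g_0u$ for an independent $g_0\sim N(0,1)$ gives $t=\alpha u+g$, where $\alpha=b^{-1/2}\|\gamma\|_1-g_0$.

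The variable $\alpha$ has mean $\sqrt{2b/\pi}$ and is $\sqrt2$-Lipschitz in $(\gamma,g_0)$. By Gaussian concentration, $\sqrt b/2\le\alpha\le\sqrt b$ except with probability $2e^{-b/100}$. Both claims follow, since $\sqrt b\,u=v/\sigma$ has squared length $b$. ■

The scheme screens all of $x$ with $b=\lceil T^2M\rceil$. We call this the *global screen*, and set $H=\{i:|t_i|\ge T\}$ and $H_*=\{i:|t_i|\ge T_*\}$. By (7) and $T^2\ge\epsilon^{2/p}D^\theta$, its noise level satisfies
$$(\sigma T)^p\le F/K,\qquad(D\sigma^2)^{p/2}\le\epsilon F.\tag{8}$$

*Lemma 7:* With probability $1-\delta/4$ the following hold. First, $|H|=O(\varphi n)$ and $|H_*|=O(M)$. Second, for each $T'\in\{T,T_*\}$, the set $\{i:|t_i|<T'\}$ has a partition $U_1\cup U_2$ with
$$F_{2p}(x_{U_1})=O\big((T'/T)^pF^2/K\big),\qquad F_2(x_{U_2})=O(D\sigma^2).$$

*Proof:* Since $b\ge DN^\theta$, Lemma 6 fails with probability at most $\delta/20$. For each $T'$, a Chernoff bound gives $\#\{i:|g_i|\ge T'/2\}=O(ne^{-T'^2/8}+D)$ with probability $1-\delta/20$. As $e^{-T_*^2/8}\le1/N$, the size bounds follow.

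Let $d_i(g)=\min\{|x_i|,\,2\sigma(T'+|g_i|)\}$. By (8),
$$\mathbf E\sum_id_i(g)^{2p}\le\sum_i|x_i|^p(2\sigma)^p\,\mathbf E(T'+|g_i|)^p=O\big((T'/T)^pF^2/K\big).$$
The set of $g'$ for which $\sum_id_i(g')^{2p}$ is at most twice this mean has Gaussian measure at least $1/2$. Gaussian isoperimetry [4] says that $g$ is farther than $r$ from such a set with probability at most $e^{-r^2/2}$. So with probability $1-\delta/20$, the set contains a point $g'$ with $\|g-g'\|_2^2=O(D)$.

If $|t_i|<T'$, then Lemma 6 gives $|x_i|=d_i(g)\le d_i(g')+2\sigma|g_i-g_i'|$. Put $i$ in $U_1$ if the first summand is the larger, and in $U_2$ otherwise. ■

Such sets can be subsampled safely. If $U\subseteq U_1\cup U_2$ and $S$ keeps each coordinate independently with probability $\eta$, then
$$\begin{aligned}\mathbf E\left|\frac{F_p(x_{U\cap S})}\eta-F_p(x_U)\right|&\le\sqrt{F_{2p}(x_{U_1})/\eta}+2F_2(x_{U_2})^{p/2}\\&=O\Big(\epsilon F\sqrt{(T'/T)^p/(\eta D)}+\epsilon F\Big).\end{aligned}\tag{9}$$
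The first line bounds the standard deviation on $U_1$ and uses the triangle inequality on $U_2$. The second uses (8).

### 2) Shrinking the support without bias

Let $v\in\mathbb R^s$ with $s\le100n_1$, and let $J=\lfloor\log_2N\rfloor$.

> **procedure** Thin($v$)
>
> 1. Set $S_0=[s]$. For $j<J$, form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $1/2$.
> 2. For each $j<J$, screen $v_{S_j}$ with $b_j=\lceil T^2M_12^{-j\theta/2}\rceil$ fresh measurements, obtaining $t^j$.
> 3. *Freeze* $i$ at the first $j<J$ with $i\in S_j$ and $|t_i^j|\ge T$, and set $\omega_i=2^j$. If $i$ is never frozen, set $\omega_i=2^J\mathbf 1\{i\in S_J\}$.
> 4. Return $\omega$ and $X=S_J\cup\bigcup_{j<J}\{i\in S_j:|t_i^j|\ge T_*\}$.

Algorithm III.1: Reweighting onto a small support

Thin uses one round and $O(T^2M_1)$ measurements.

*Lemma 8:* Let $\Phi=F_p(v)$. For each fixed $U\subseteq[s]$, the sum $\sum_{i\in U}\omega_i|v_i|^p$ has mean $F_p(v_U)$ and variance $O(\epsilon^2\Phi^2)$. Moreover,
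$$\mathbf E|\mathrm{supp}(\omega)|=O(\varphi n_1),\qquad\mathbf E|X|=O(M_1),\qquad\mathbf E\sum_{i\notin X}\omega_i^2|v_i|^{2p}=O(\Lambda\epsilon^2\Phi^2).$$

*Proof:* We first show that for $T'\in\{T,T_*\}$,
$$V(T'):=\sum_{j<J}4^j\sum_i|v_i|^{2p}\Pr[i\in S_j,\ |t_i^j|<T']=O\big((T'/T)^p\epsilon^2\Phi^2\big).\tag{10}$$
Condition on $i\in S_j$, and let $Z=F_2(v_{S_j\setminus\{i\}})$. Suppose the conclusion of Lemma 6 holds at level $j$ and $|t_i^j|<T'$.

- If $v_i^2\le Z$, then $|v_i|\le3\sqrt{Z/b_j}\,(T'+|g_i|)$.
- If $v_i^2>Z$, then $\sqrt{b_j}\le3(T'+|g_i|)$. This forces $|g_i|\ge\sqrt{b_j}/6$, because $b_j\ge T^2N^{\theta/2}/\epsilon^2\ge36T_*^2$.

Since $g$ is standard normal given $S_j$, it follows that
$$|v_i|^p\Pr\big[|t_i^j|<T'\mid i\in S_j\big]=O\big(T'^pb_j^{-p/2}\mathbf EZ^{p/2}+|v_i|^pe^{-b_j/100}\big).$$

Rosenthal's inequality [4] states that $\mathbf E(\sum Y_l)^r=O_r((\sum\mathbf EY_l)^r+\sum\mathbf EY_l^r)$ for independent nonnegative $Y_l$ and $r\ge1$. Together with (7) and $n_12^{-j}\ge1$, it gives
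$$\mathbf EZ^{p/2}=O\big(2^{-j}(n_12^{-j})^{\theta p/2}\Phi\big).$$
By the choice of $b_j$, we have $(n_12^{-j})^\theta/b_j\le\epsilon^{4/p}2^{-j\theta/2}/T^2$. So level $j$ contributes
$$O\big((T'/T)^p\epsilon^22^{-j\theta p/4}\Phi^2+2^je^{-b_j/100}\Phi^2\big)$$
to $V(T')$. The first terms form a geometric series. The second terms sum to at most $N\exp(-N^{\theta/2}/(100\epsilon^2))\Phi^2=O(\epsilon^2\Phi^2)$. This proves (10).

Now reveal the levels in order, starting each weight at $1$. A frozen weight stays fixed. The weight of an unfrozen $i\in S_j$ moves from $2^j$ to $0$ or $2^{j+1}$ according to an independent fair coin. The weights are therefore martingales with orthogonal increments, and they end at $\omega$. This gives the mean, and bounds the variance by $V(T)$.

If $i\notin X$ and $\omega_i=2^j$, then $j<J$, $i\in S_j$ and $|t_i^j|<T_*$. So the last expectation in the lemma is at most $V(T_*)$.

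Finally, by Lemma 6, the expected size of $S_J\cup\bigcup_j\{i\in S_j:|t_i^j|\ge T'\}$ is at most
$$s2^{-J}+\sum_{j<J}\Big(\frac{4b_j}{T^2}+2s2^{-j}e^{-T'^2/8}+2se^{-b_j/100}\Big)=O\big(M_1+n_1e^{-T'^2/8}\big).$$
Taking $T'=T$ and $T'=T_*$ gives the two size bounds. ■

### 3) Estimating in the last round

By the last round the support will be small enough that we can afford extra powers of $\ln N$.

*Lemma 9:* Let $v\in\mathbb R^s$, let $b\ge1$ be an integer, and let $J=\max\{0,\lceil\log_2(s/b)\rceil\}$. One round with $O((1+J^2)b)$ expected measurements gives an unbiased estimate of $F_p(v)$ with variance $O(J^2F_{2p-2}(v)F_2(v)/b)$.

*Proof:* Draw $S_0\supseteq\dots\supseteq S_J$ by halving as in Thin. Read $v$ on $S_J$, which has expected size at most $b$.

For each $j<J$, compute $B^TBv_{S_j}/b$ for $h=\lceil pJ\rceil$ independent random sign matrices $B$ with $b$ rows. For each $i\in S_j$ this gives $h$ estimates $v_i+\xi_1,\dots,v_i+\xi_h$. Given $S_j$, the errors $\xi_l$ are independent Rademacher sums of variance $Z/b$, where $Z=F_2(v_{S_j\setminus\{i\}})$. Let $d_{ij}$ be the distance from $0$ to the smallest interval containing these estimates.

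Let $\chi_{ij}=1$ if $i\in S_{j+1}$, and $\chi_{ij}=-1$ otherwise. Output
$$\hat F=2^JF_p(v_{S_J})-\sum_{j<J}2^j\sum_{i\in S_j}\chi_{ij}d_{ij}^p.$$
Telescoping gives
$$\hat F-F_p(v)=\sum_{j<J}2^j\sum_{i\in S_j}\chi_{ij}\big(|v_i|^p-d_{ij}^p\big).$$
The $\chi_{ij}$ are independent fair signs given everything up to level $j$. So the summands have mean zero and are orthogonal.

Let $\xi_*=\max_l|\xi_l|$. We always have $|v_i|-\xi_*\le d_{ij}\le|v_i|+|\xi_1|$. Furthermore, $d_{ij}>|v_i|$ requires the event $\mathcal E$ that the errors are all positive or all negative. Thus
$$\big||v_i|^p-d_{ij}^p\big|=O\big(|v_i|^{p-1}\xi_*+|\xi_1|^p\mathbf 1_{\mathcal E}\big).$$
By symmetry, $\Pr[\mathcal E\mid S_j,\xi_1]\le2^{1-h}$. Khintchine's inequality gives $\mathbf E|\xi_1|^{2p}=O((F_2(v)/b)^p)$. Also $\mathbf E[\xi_*^2\mid i\in S_j]\le h2^{-j}F_2(v)/b$. Hence level $j$ contributes
$$O\big(hF_{2p-2}(v)F_2(v)/b+2^{j-h}s(F_2(v)/b)^p\big)$$
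to the variance. Hölder's inequality gives $F_2(v)^{p-1}\le s^{p-2}F_{2p-2}(v)$, and $2^{j-h}(s/b)^{p-1}\le1$. So the first term dominates, and summing over $j$ gives the lemma. ■

*Corollary 10:* Suppose $s\le\Delta\varphi n_1$, $F_p(v)\le\Delta F$ and $F_{2p}(v)\le\Delta\epsilon^2F^2$, for a known $\Delta\ge1$. Then one round with $O(\Delta^2\varphi^\theta M_1\ln^4N)$ measurements estimates $F_p(v)$ to within $\epsilon F$ with probability $0.98$.

*Proof:* Hölder's inequality gives $F_{2p-2}\le F_{2p}^\theta F_p^{2/p}$. With (7), this yields $F_{2p-2}(v)F_2(v)\le\Delta^2(\varphi N)^\theta F^2$. Apply Lemma 9 with $b=\lceil C\Delta^2\varphi^\theta M_1\ln^2N\rceil$ for a large constant $C$. Since $\varphi^\theta M_1\ge\epsilon^{-2}$, we have $J=O(\ln N)$, and the variance is at most $\epsilon^2F^2/100$. Give up if the number of measurements would exceed $100$ times its expectation. Chebyshev's and Markov's inequalities finish the proof. ■

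### 4) Combining the rounds

*Theorem 11:* For every $R\ge2$, $m_R(n,\epsilon,\delta)=O(\min\{n,\Gamma_R\})$.

*Proof:* Reading all of $x$ costs $n$, which is $O(\Gamma_R)$ when $N<N_0$. For $N\ge N_0$ we construct a scheme with error $C_0\epsilon F$, where $C_0$ depends only on $p$. Running it with $\epsilon/C_0$ in place of $\epsilon$ increases $\Gamma_R$ by a factor of at most $C_0^2$. We prove by induction on $R$ that $m_R\le C^*\Gamma_R$ for all $n,\epsilon,\delta$, with a single constant $C^*$.

*The first round.* Perform the global screen and, in parallel, $\Theta(D)$ independent *trials*. A trial samples $S\subseteq[n]$ at rate $1/D$ and runs Thin on $x_S$, giving up if $|S|>100n_1$. The round costs $O(T^2M)=O(a\Gamma_R)$.

After this round, each trial defines the vector
$$v=\big((D\omega_i)^{1/p}x_i\big)_{i\in\mathrm{supp}(\omega)\setminus H}.$$
Its index set and coefficients are known, so later rounds can measure $v$ linearly.

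Condition on an outcome of the global screen that satisfies Lemma 7. The trials remain independent. In each one, $\mathbf EF_p(x_S)=F/D$. Apply (9) with $T'=T$ and $\eta=1/D$, and apply Lemma 8 with $U=S\setminus H$. By Markov's inequality, with probability $0.9$ the trial does not give up and satisfies
$$\begin{gathered}F_p(v)=F-F_p(x_H)\pm O(\epsilon F),\qquad\dim v=O(\varphi n_1),\\|X|=O(M_1),\qquad F_{2p}(v_{X^c})=O(\Lambda\epsilon^2F^2).\end{gathered}\tag{11}$$

The scheme gives up if a size bound in Lemma 7 is violated. A trial likewise gives up, reporting $0$, if one of its own size bounds is violated. All measurement counts below therefore hold in the worst case.

*The case $R=2$.* In the second round, read $x$ on $H_*$. Each trial reads $v$ on $X$ and applies Corollary 10 to $v_{X^c}$.

To handle $W=H\setminus H_*$, the trial also samples $S'\subseteq W$ at rate $\eta=\min\{1,\Lambda/D\}$ and sets $v'=\eta^{-1/p}x_{S'}$. Take the partition of Lemma 7 for $T'=T_*$. By (9) and Markov's inequality, with probability $0.95$,
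$$\begin{gathered}F_p(v')=F_p(x_W)\pm O(\epsilon F),\qquad|S'|=O(\Lambda\varphi n_1),\\F_{2p}(x_{U_1\cap S'})=O(\eta\Lambda F^2/K),\qquad F_2(x_{U_2\cap S'})=O(\Lambda\sigma^2).\end{gathered}$$
(When $\eta=1$, the first relation holds with no error.) Since $\eta\ge1/D$ and $\sigma^p\le F/K$, these bounds imply
$$F_{2p}(v')=O\big(D\Lambda F^2/K+D^2\Lambda^pF^2/K^2\big)=O(\Lambda^p\epsilon^2F^2).$$
So Corollary 10 applies to both $v_{X^c}$ and $v'$ with $\Delta=O(\Lambda^p)$. The trial reports $F_p(v_X)$ plus the two estimates. With probability at least $3/4$, this equals $F-F_p(x_{H_*})\pm O(\epsilon F)$.

Output $F_p(x_{H_*})$ plus the median report. By a Chernoff bound, the median is accurate with probability $1-\delta/4$. The second round costs $O(M)+(\ln N)^{O(1)}\varphi^\theta M$. Since $\varphi\le(\ln N)^{-a/8}+N^{-2/p}$, this is $O(M)$ when $a$ is large.

*The case $R\ge3$.* Use the remaining $R-1$ rounds to run the inductive scheme, in parallel, on $x_H$ with parameters $(\epsilon,\delta/4)$ and on each trial's $v$ with parameters $(\epsilon,1/100)$. Output the estimate for $x_H$ plus the median of the other estimates. By (11) and a Chernoff bound, the error is $O(\epsilon F)$ with overall probability at least $1-\delta$.

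The call on $x_H$ costs $O(C^*\varphi^\theta\Gamma_{R-1})$. The trials together cost
$$O\big(C^*D(\varphi n_1)^\theta\epsilon^{-4/p}\log^{(R-1)}N\big)=O(C^*\varphi^\theta\Gamma_{R-1}).$$
We have $\Gamma_{R-1}\le\Gamma_R\log^{(R-1)}N$, and
$$\varphi^\theta\log^{(R-1)}N\le e^{(1-a\theta/8)\log^{(R)}N}+N^{-2\theta/p}\ln N.$$
Choosing $a$ and $N_0$ large makes the right side smaller than any desired constant, uniformly in $R$ and independently of $C^*$. After rescaling $\epsilon$, the total cost is thus at most $O(a\Gamma_R)+\frac12C^*\Gamma_R$. Taking $C^*$ large enough completes the induction. ■
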